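# How Sharp Is That Scalpel? The Exact Convergence Rate of Gradient Surgery with an EMA

Claude

*Autonomous unpublished manuscript*

## Abstract

Bloop (Hsieh et al., 2024) minimizes a main loss while following the part of an auxiliary gradient that is orthogonal to an exponential moving average (EMA) of the main gradients. Its known guarantees are an $O(T^{-1/4})$ rate for the squared gradient norm and, under the Polyak–Łojasiewicz (PL) condition, an error floor $O(\eta^{1/3})$ at step size $\eta$. We improve both for the unmodified algorithm. The floor becomes $O(\eta^{2/5})$ when the auxiliary loss is smooth, and the rate becomes $O(T^{-1/3})$ when it is also bounded below. We prove matching lower bounds, so no constant step size and EMA parameter can do better. Without further assumptions on the auxiliary loss, the original exponents are tight for Bloop, but a one-line modification reaches the optimal rate $O(T^{-1/2})$. Finally, we show that stochastic Bloop can fail to approach the KKT points of the underlying bilevel problem, and that damping the projection repairs this.

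## 1. Introduction

A large model usually has many parameter vectors that fit its training data equally well. One can use this freedom to reduce a second loss, which leads to the *simple bilevel* problem

$$
\min L_{\rm aux}(\theta)\quad\text{s.t.}\quad \theta\in\arg\min L_{\rm main}. \tag{1}
$$

**Gradient surgery with an EMA.** Moving orthogonally to $\nabla L_{\rm main}$ leaves the main loss unchanged to first order. A mini-batch gradient is too noisy to identify these harmless directions, so the Bloop method of Hsieh et al. (2024) uses an EMA with parameter $\rho$ instead. For a fixed trade-off parameter $\lambda$ and $\rho\simeq\eta^{2/3}$, they prove that the average squared gradient norm is $O(T^{-1/4})$ when $\eta\simeq T^{-3/4}$. Under PL, they prove linear convergence up to an error $O(\eta^{1/3})$.

**The price of the surgery.** SGD on the main loss alone achieves $O(T^{-1/2})$ and $O(\eta)$. We ask how much of this gap belongs to the algorithm and how much to its analysis. Later work on stochastic nonconvex simple bilevel problems (Ahmadi et al., 2026; Cortild et al., 2026) adds guarantees on the auxiliary loss, but its rates on the main loss, counted in samples, are slower than Bloop's.

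**Contributions.** Section 2 recalls the algorithm and defines two variants. Section 3 contains our results.

- Bloop converges at rate $O(T^{-1/3})$ if $L_{\rm aux}$ is smooth and bounded below. Its last-iterate floor under PL is $O(\eta^{2/5})$ if $L_{\rm aux}$ is smooth. The update directions need not be bounded (Theorem 1).
- Both bounds are tight. The original bounds are also tight under the original hypotheses, so any improvement must change the hypotheses or the algorithm (Theorem 2).
- Under the original hypotheses, a gated variant attains $O(T^{-1/2})$ (Proposition 1).
- Hsieh et al. leave open whether stochastic Bloop converges to KKT points of (1). In general it does not. A damped variant approaches bilevel stationarity and keeps the $T^{-1/3}$ rate (Proposition 2).

Section 4 discusses earlier work and the ideas we borrow from it.

## 2. Bloop and Two Variants

### 2.1 Stochastic setting and main intuition

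Write $g_t=\nabla L_{\rm main}(\theta_t)$ and $a_t=\nabla L_{\rm aux}(\theta_t)$. Let $\hat g_t,\hat a_t$ be estimates of them that are unbiased given the past. Define

$$
\pi(a;m)=a-\frac{\langle a,m\rangle}{\|m\|^2}m,\qquad \pi(a;0)=a .
$$

Starting from a point $\theta_0$ and an initial EMA $m_0$, Bloop with the SGD optimizer iterates

$$
d_t=\hat g_t+\lambda\,\pi(\hat a_t;m_t),\qquad \theta_{t+1}=\theta_t-\eta d_t,\qquad m_{t+1}=(1-\rho)m_t+\rho\hat g_t. \tag{2}
$$

We keep $\lambda>0$ fixed, since sending it to zero just recovers SGD. The lag of the EMA is measured by

$$
\tau=\eta/\rho .
$$

Let $p_t=\pi(a_t;m_t)$. The surgery affects the main loss through $\langle p_t,g_t\rangle=\langle p_t,g_t-m_t\rangle$. The original analysis bounds $\|p_t\|$ by a constant. However, following $-p_t$ decreases $L_{\rm aux}$ at speed $\|p_t\|^2$, whereas following $-g_t$ increases it at speed $O(\|g_t\|)$. If $L_{\rm aux}$ is bounded below, this suggests that $\|p_t\|^2$ is on average $O(\|g_t\|)$. A smaller $p_t$ then does less damage, and it also makes the gradient easier to track.

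### 2.2 Gating and damping

Each variant replaces $\pi(\hat a_t;m_t)$ in (2) by an expression with the same cost. For parameters $\gamma,\delta>0$, these are

$$
\text{gated: }\ \min\Big\{1,\frac{\|m_t\|}{\gamma}\Big\}\,\pi(\hat a_t;m_t),
\qquad
\text{damped: }\ \hat a_t-\frac{\langle \hat a_t,m_t\rangle}{\|m_t\|^2+\delta^2}\,m_t .
$$

## 3. Theoretical Analysis

Upper bounds are proved in Appendix A, and negative results in Appendix B.

**Assumption 1.** $L_{\rm main}$ is $L$-smooth, its infimum is normalized to $0$, and $L_{\rm main}(\theta_0)\le\Delta$. The conditional variances of $\hat g_t$ and $d_t$ are at most $C^2$, and $\mathbb E\|m_0-g_0\|^2\le C^2$. Finally, $\|\nabla L_{\rm aux}\|\le B$.

These are the hypotheses of Hsieh et al., with two changes. We make the conditions on the initialization explicit. We also relax their bound $\|d_t\|\le D$ to a variance bound, which holds whenever $\hat g_t$ and $\hat a_t$ have bounded variance.

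**Assumption 2.** $L_{\rm aux}$ is $L$-smooth.

**Assumption 3.** $L_{\rm aux}(\theta_0)-\inf L_{\rm aux}\le\Delta$.

Cao et al. (2025), Ahmadi et al. (2026) and Cortild et al. (2026) all make these last two assumptions. We call $L_{\rm main}$ $\mu$-PL if $\|\nabla L_{\rm main}\|^2\ge2\mu L_{\rm main}$, where $0<\mu\le L$. In upper bounds, $O(\cdot)$ and $\lesssim$ hide constants that depend only on $L,B,C,\Delta,\lambda$, and on $\mu$ or $\gamma$ where these appear. They do not depend on the dimension.

### 3.1 Convergence of stochastic Bloop

**Theorem 1 (Faster convergence of Bloop).** *Run (2) with $0<\eta\le\rho\le1$ and $\eta\le1/(4L)$.*

*(a) Under Assumptions 1–3,*

$$
\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla L_{\rm main}(\theta_t)\|^2=O\Big(\frac1{\eta T}+\rho^{2/3}+\frac{\eta^2}{\rho^2}\Big).
$$

*With $\eta\simeq T^{-2/3}$ and $\rho\simeq\eta^{3/4}$, this is $O(T^{-1/3})$.*

*(b) Under Assumptions 1–2, if $L_{\rm main}$ is $\mu$-PL, then*

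$$
\mathbb E L_{\rm main}(\theta_T)\le(1-2\eta\mu)^T L_{\rm main}(\theta_0)+O\Big(\rho^{2/3}+\frac\eta\rho\Big).
$$

*With $\rho\simeq\eta^{3/5}$, the last term is $O(\eta^{2/5})$.*

Part (a) reduces the number of samples needed to reach squared gradient norm $\varepsilon$ from $O(\varepsilon^{-4})$ to $O(\varepsilon^{-3})$. With $\eta=\log T/(\mu T)$, part (b) improves the last-iterate rate from $\tilde O(T^{-1/3})$ to $\tilde O(T^{-2/5})$. Under PL, part (a) also gives a floor $O(\eta^{1/2})$ for the time-averaged loss.

### 3.2 Matching lower bounds

An *instance* consists of the two losses, their gradient estimates and the pair $(\theta_0,m_0)$. Let $\mathcal C_j$ be the class of instances satisfying Assumptions $1,\dots,j$. Set

$$
E_1=\rho^{1/2}+\tau,\qquad E_2=\rho^{2/3}+\tau,\qquad E_3=\rho^{2/3}+\tau^2 .
$$

**Theorem 2 (Tightness).** *For each $\lambda>0$ there are $K_0,c>0$ such that the following holds with $L=B=C=\Delta=1/\mu=K_0$. Let $j\in\{1,2,3\}$ and $\eta,\rho\in(0,1]$.*

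*(a) For every $T\geq1$, there is an instance in $\mathcal C_j$ on which Bloop satisfies*

$$
\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla L_{\rm main}(\theta_t)\|^2\ge c\min\Big\{1,\frac1{\eta T}+E_j\Big\}.
$$

*(b) There is a $\mu$-PL instance in $\mathcal C_j$ on which Bloop satisfies*

$$
\liminf_{T\to\infty}\frac1T\sum_{t=0}^{T-1}\mathbb E L_{\rm main}(\theta_t)\ge c\min\{1,E_j\}.
$$

*The instances have dimension at most three, are finite sums of at most two terms, and satisfy $\|d_t\|\le K_0$.*

The instances therefore also satisfy the hypotheses of Hsieh et al. When $\tau$ is below an absolute constant, they all start from the exact EMA $m_0=g_0$.

The weighted AM–GM inequality gives $E_1\ge\eta^{1/3}$, $E_2\ge\eta^{2/5}$ and $E_3\ge\eta^{1/2}$, as well as $1/(\eta T)+\eta^s\ge T^{-s/(1+s)}$. This yields the following limits for every tuning.

| Auxiliary loss | Nonconvex rate | PL floor | Matching upper bound |
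|---|---|---|---|
| Bounded gradient | $\Omega(T^{-1/4})$ | $\Omega(\eta^{1/3})$ | Hsieh et al. (2024) |
| Also smooth | $\Omega(T^{-2/7})$ | $\Omega(\eta^{2/5})$ | Theorem 1(b), for the floor |
| Also bounded below | $\Omega(T^{-1/3})$ | $\Omega(\eta^{1/2})$ | Theorem 1(a), with the floor in time average |

Neither added assumption can be removed from Theorem 1(a). For Assumption 3, this is the second row. For Assumption 2, note that the instance producing the term $\rho^{1/2}$ has a bounded auxiliary loss. Assumptions 1 and 3 alone thus leave an error of order at least $\rho^{1/2}+\tau^2\ge\eta^{2/5}$.

### 3.3 The optimal rate with a gate

**Proposition 1 (Gated Bloop).** *Fix $\gamma>0$ and suppose Assumption 1 holds. There is a constant $\tau_*\in(0,1]$ such that, for $\eta\le\min\{\tau_*,1/(4L)\}$ and $\rho=\eta/\tau_*$, gated Bloop satisfies*

$$
\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla L_{\rm main}(\theta_t)\|^2=O\Big(\frac1{\eta T}+\eta\Big).
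$$

With $\eta\simeq T^{-1/2}$ the rate is $O(T^{-1/2})$. No stochastic first-order method has a better dimension-free rate, even when $L_{\rm aux}=0$ (Arjevani et al., 2023). The gated method coincides with Bloop while $\|m_t\|\ge\gamma$. Near stationarity it fades out the auxiliary direction, and we claim no guarantee on $L_{\rm aux}$ for it.

### 3.4 Approximate stationary points of the bilevel problem

Hsieh et al. use the following KKT conditions for (1): $\nabla L_{\rm main}=0$, and $\nabla L_{\rm aux}$ lies in the range of $\nabla^2L_{\rm main}$. They measure stationarity by the norm of the full-batch direction

$$
d(\theta)=\nabla L_{\rm main}(\theta)+\lambda\,\pi\big(\nabla L_{\rm aux}(\theta);\nabla L_{\rm main}(\theta)\big).
$$

Under a local error bound and a Lipschitz Hessian, their Proposition 1 bounds both KKT residuals by a multiple of $\|d(\theta)\|$ once this norm is small.

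**Proposition 2 (Stationary points).**

*(a) For all $\lambda,\eta>0$ and $\rho\in(0,1]$, there is an instance in $\mathcal C_3$, with convex losses and a quadratic PL main loss, on which Bloop has the following property. At every step, with probability at least $1/2$, the distance from $a_t$ to the range of $\nabla^2L_{\rm main}$ is at least $1/\sqrt2$.*

*(b) Under Assumptions 1–3 and for $T$ large enough, damped Bloop with $\eta=T^{-2/3}$ and $\rho=\delta^2=T^{-1/2}$ satisfies*

$$
\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla L_{\rm main}(\theta_t)\|^2=O(T^{-1/3}),\qquad
\frac1T\sum_{t=0}^{T-1}\mathbb E\|d(\theta_t)\|=O(T^{-1/12}).
$$

## 4. Related Works

Gong et al. (2021) introduced the dynamic barrier method for (1), and Cao et al. (2025) analyzed it in discrete time with exact gradients. Cao et al. couple the descent inequalities of the two losses through the bound on $\nabla L_{\rm aux}$. Our proof of Theorem 1(a) uses the same idea, together with an estimate of the EMA error that improves as the mean direction shrinks.

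Ahmadi et al. (2026) and Cortild et al. (2026) give stochastic versions of that method. Both regularize the denominator of the multiplier, which is the device in our damped variant. The table compares bounds on $\mathbb E\|\nabla L_{\rm main}\|^2$ after $n$ stochastic main gradients.

| Method | Rate |
|---|---|
| Bloop (Hsieh et al., 2024) | $n^{-1/4}$ |
| Ahmadi et al. (2026) | $n^{-1/8}$ with variance reduction; up to $n^{-1/6}$ under a condition on the trajectory |
| Cortild et al. (2026, Corollary 3.1) | $n^{-2a/(5-6a)}$ for $0<a<1/3$, hence slower than $n^{-2/9}$ |
| Bloop and damped Bloop (this paper) | $n^{-1/3}$ |
| Gated Bloop (this paper) | $n^{-1/2}$ |

This comparison concerns the main loss only. The two 2026 papers also control a bilevel residual in mean square and with a nonnegative multiplier, which is a stronger criterion than that of Proposition 2(b).

In multi-task learning, Fernando et al. (2023) and Chen (2026) use gradient tracking to reach Pareto stationarity at rate $T^{-1/2}$. Pareto stationarity does not force the main gradient to be small. Our gate resembles the norm balancing of He et al. (2022).

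Building a hard function from a prescribed trajectory is the approach of performance estimation (Taylor et al., 2017). Our rotating instance is in the spirit of the heavy-ball cycles of Goujaud et al. (2023). The treatment of correlated noise in Theorem 1(b) is an elementary form of the averaging arguments of stochastic approximation (Benveniste et al., 1990).

## Discussion

For a smooth auxiliary loss that is bounded below, the EMA has two costs: $\rho^{2/3}$ for its noise and $(\eta/\rho)^2$ for its lag. Both are attained, and balancing them gives $\rho\simeq\eta^{3/4}$.

Our results are worst-case statements for constant parameters and the SGD optimizer, and we have not optimized the constants. Two gaps remain. On $\mathcal C_2$, the nonconvex rate lies between $T^{-2/7}$ and $T^{-1/4}$. On $\mathcal C_3$, the last-iterate floor lies between $\eta^{1/2}$ and $\eta^{2/5}$.

---

# Appendix

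We write $f=L_{\rm main}$, $h=L_{\rm aux}$ and $\kappa=1/(\eta T)$. For a random sequence $X$, let

$$
[X]=\Big(\frac1T\sum_{t=0}^{T-1}\mathbb E\|X_t\|^2\Big)^{1/2},\qquad S=[g].
$$

This seminorm does not increase when a sequence is delayed and padded with zeros.

## A. Convergence analysis

### A.1 Estimates shared by the three methods

Suppose Assumption 1 holds, $\eta\le\rho\le1$ and $\eta\le1/(4L)$. All iterates are square integrable, by induction. In each method, the auxiliary direction is a linear function of $\hat a_t$ determined by $m_t$. Let $p_t$ be its value at $a_t$. The conditional mean of $d_t$ is then $v_t=g_t+\lambda p_t$. Put $e_t=m_t-g_t$.

For Bloop and gated Bloop, set $\delta=0$ and $q_t=\|p_t\|$. For damped Bloop, assume $\delta\le\sqrt\rho$ and set

$$
c_t=\frac{\langle a_t,m_t\rangle}{\|m_t\|^2+\delta^2},\qquad q_t=\big(\|p_t\|^2+c_t^2\delta^2\big)^{1/2}.
$$

In this case $p_t=a_t-c_tm_t$ and $\langle p_t,m_t\rangle=c_t\delta^2$. For both Bloop and damped Bloop, it follows that

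$$
\langle a_t,p_t\rangle=q_t^2. \tag{3}
$$

For all three methods we therefore have

$$
\|p_t\|\le q_t\le B,\qquad |\langle p_t,g_t\rangle|\le q_t(\|e_t\|+\delta). \tag{4}
$$

Let $Q=[q]$ and $\nu=\sqrt{\rho+\tau\kappa}$.

**Control of the EMA.** Unrolling (2) gives

$$
e_t=(1-\rho)^te_0+z_t+l_t, \tag{5}
$$

where the noise $z_t$ and the lag $l_t$ are defined by

$$
z_0=0,\quad z_{t+1}=(1-\rho)z_t+\rho(\hat g_t-g_t),\qquad
l_t=\sum_{k\ge1}\rho(1-\rho)^{k-1}\big(g_{(t-k)_+}-g_t\big).
$$

Orthogonality of martingale increments gives $\mathbb E\|z_t\|^2\le\rho C^2$. The first term of (5) has seminorm at most $C/\sqrt{\rho T}=C\sqrt{\tau\kappa}$.

To bound the lag, split each step into its conditional mean and a martingale increment. The sequence $(\theta_t-\theta_{(t-k)_+})_t$ then has seminorm at most $\eta(k[v]+C\sqrt k)$. Under the geometric weights in $l_t$, the mean of $k$ is $1/\rho$ and the mean of $\sqrt k$ is at most $\rho^{-1/2}$. Smoothness of $f$ gives $[l]\le L\tau([v]+C\sqrt\rho)$. Since $[v]\le S+\lambda Q$ and $\tau\le1$,

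$$
[e]\lesssim\nu+\tau(S+Q). \tag{6}
$$

**Control of the main loss.** Smoothness gives

$$
\mathbb Ef(\theta_{t+1})\le\mathbb Ef(\theta_t)-\eta\,\mathbb E\langle g_t,v_t\rangle+\frac{L\eta^2}2\big(\mathbb E\|v_t\|^2+C^2\big). \tag{7}
$$

Summing over $t$ and using (4) with Cauchy–Schwarz, we get

$$
S^2\le\Delta\kappa+\lambda Q([e]+\delta)+L\eta\big(S^2+\lambda^2B^2+C^2\big).
$$

Insert (6). The term $L\eta S^2\le S^2/4$ can be absorbed on the left. By Young's inequality, the multiple of $\tau QS$ is at most $S^2/4+O(\tau^2Q^2)$. Hence

$$
S^2\lesssim\kappa+\eta+Q\nu+\tau Q^2. \tag{8}
$$

Using only $Q\le B$ at this point recovers the original rate, in the form $S^2\lesssim\kappa+E_1$.

### A.2 Proof of Theorem 1(a)

The argument covers both Bloop and damped Bloop.

**Control of the auxiliary loss.** Write the analogue of (7) for $h$. By (3), $\langle a_t,v_t\rangle\ge\lambda q_t^2-B\|g_t\|$. Summing and using Assumption 3 gives

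$$
\lambda Q^2\le\Delta\kappa+BS+L\eta\big(S^2+\lambda^2B^2+C^2\big).
$$

If $S\le1$, then $\eta S^2\le S$. If $S>1$, then $Q^2\le B^2S$. In both cases,

$$
Q^2\lesssim\kappa+\eta+S. \tag{9}
$$

**Conclusion.** Substituting (9) in (8), and using $2\nu\sqrt{\kappa+\eta}\le\nu^2+\kappa+\eta$, we obtain

$$
S^2\lesssim\kappa+\eta+\nu^2+\nu\sqrt S+\tau S .
$$

Young's inequality turns this into $S^2\lesssim\kappa+\eta+\nu^2+\nu^{4/3}+\tau^2$. Finally, $\eta\le\rho\le\rho^{2/3}$, $\nu^2\le\rho+\kappa$, and

$$
\nu^{4/3}\le\rho^{2/3}+(\tau^2)^{1/3}\kappa^{2/3}\le\rho^{2/3}+\tau^2+\kappa .
$$

Thus $S^2\lesssim\kappa+\rho^{2/3}+\tau^2$. ∎

### A.3 Proof of Theorem 1(b)

The idea is that $z_t$ nearly averages out against any Lipschitz function of $\theta_t$. The projection is not Lipschitz near $\nabla f=0$, so we multiply it by a weight that vanishes there.

**A preliminary bound.** Recall that $\|\nabla f\|^2\le2Lf$. Using $L\eta\le1$, the PL inequality, and the identity $-2\langle g,v\rangle+\|v\|^2=-\|g\|^2+\|v-g\|^2$ in (7), we get

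$$
\mathbb Ef(\theta_{t+1})\le(1-\eta\mu)\mathbb Ef(\theta_t)+\tfrac\eta2(\lambda^2B^2+C^2).
$$

So $\mathbb Ef(\theta_t)\lesssim1$ and $\mathbb E\|d_t\|^2\lesssim1$, uniformly in $t$. It follows that $\|\theta_t-\theta_{(t-k)_+}\|_{L^2}\lesssim\eta k$, and (5) gives

$$
\|e_t-z_t\|_{L^2}\lesssim b_t:=\tau+(1-\rho)^t. \tag{10}
$$

**The weight.** Let $\epsilon=\rho^{2/3}$ and define

$$
\Psi(s)=\int_0^s\min\{1,\sqrt{u/\epsilon}\}\,du,\qquad w=\Psi'\circ f .
$$

Then $s-\epsilon\le\Psi(s)\le s\Psi'(s)\le s$. Smoothness gives

$$
f(\theta')\le\big(\sqrt{f(\theta)}+\sqrt{L/2}\,\|\theta'-\theta\|\big)^2,
$$

so $w$ is $\sqrt{L/(2\epsilon)}$-Lipschitz.

The function $\Psi\circ f$ is $2L$-smooth. To see this, take two points with $f(\theta)\le f(\theta')$, and denote their weights by $w,w'$ and their gradients by $g,g'$. Then

$$
\|w'g'-wg\|\le\|g'-g\|+|w'-w|\,\|g\|.
$$

The last term vanishes if $f(\theta)\ge\epsilon$. Otherwise $\|g\|\le\sqrt{2L\epsilon}$, and the term is at most $L\|\theta'-\theta\|$.

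The orthogonal projectors on two lines differ in operator norm by the sine of their angle. Hence $\|x\|\,\|\pi(a;x)-\pi(a;y)\|\le\|a\|\,\|x-y\|$, and this also holds when $x$ or $y$ is zero. By PL, $w\le\|\nabla f\|/\sqrt{2\mu\epsilon}$. For $\|a\|\le B$ and any $y$, we deduce

$$
w(\theta)\,\|\pi(a;\nabla f(\theta))-\pi(a;y)\|\lesssim\epsilon^{-1/2}\|\nabla f(\theta)-y\|. \tag{11}
$$

Let $W=w\,\pi(\nabla h;\nabla f)$. At two arbitrary points with auxiliary gradients $a,a'$,

$$
W-W'=w\big(\pi(a;g)-\pi(a;g')\big)+w\,\pi(a-a';g')+(w-w')\pi(a';g').
$$

By (11) and Assumption 2, $W$ is $O(\epsilon^{-1/2})$-Lipschitz.

**Control of the noise.** Let $r_t=\mathbb E\langle W(\theta_t),z_t\rangle$, so that $r_0=0$. Since $\hat g_t$ is conditionally unbiased,

$$
r_{t+1}=(1-\rho)r_t+\mathbb E\langle W(\theta_{t+1})-W(\theta_t),z_{t+1}\rangle .
$$

By Cauchy–Schwarz, the last term is $O(\epsilon^{-1/2}\eta\sqrt\rho)=O(\eta)$. Therefore $|r_t|\lesssim\tau$.

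Write $w_t=w(\theta_t)$. Because $p_t\perp m_t$,

$$
-w_t\langle p_t,g_t\rangle=w_t\langle p_t,e_t-z_t\rangle+\langle W(\theta_t),z_t\rangle+w_t\langle\pi(a_t;m_t)-\pi(a_t;g_t),z_t\rangle .
$$

The first two terms have expectation $O(b_t)$. By (10) and (11), the third has expectation

$$
O\big(\epsilon^{-1/2}(b_t+\sqrt\rho)\sqrt\rho\big)=O(b_t+\rho^{2/3}).
$$

**Conclusion.** Let $\phi_t=\mathbb E\Psi(f(\theta_t))$. We have $w_t\|g_t\|^2\ge2\mu w_tf(\theta_t)\ge2\mu\Psi(f(\theta_t))$. The descent inequality for $\Psi\circ f$, together with $\eta\le\tau$, gives

$$
\phi_{t+1}\le(1-2\eta\mu)\phi_t+O\big(\eta(b_t+\rho^{2/3})\big).
$$

Unrolling and using $\eta\sum_t(1-\rho)^t\le\tau$, we obtain

$$
\phi_T\le(1-2\eta\mu)^Tf(\theta_0)+O(\tau+\rho^{2/3}).
$$

The result follows from $\mathbb Ef(\theta_T)\le\phi_T+\epsilon$. ∎

### A.4 Proof of Proposition 1

The gate gives $q_t\le(B/\gamma)\|m_t\|$. By (6),

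$$
Q\lesssim S+[e]\lesssim S+\nu+\tau Q .
$$

For $\tau$ below a constant, this implies $Q\lesssim S+\nu$. Then (8) becomes

$$
S^2\lesssim\kappa+\eta+S\nu+\nu^2+\tau S^2 .
$$

For a small enough constant $\tau=\tau_*$, we conclude that $S^2\lesssim\kappa+\eta+\nu^2\lesssim\kappa+\eta$. ∎

### A.5 Proof of Proposition 2(b)

Here $\kappa=T^{-1/3}$, $\tau=T^{-1/6}$ and $\nu\lesssim T^{-1/4}$. Section A.2 gives $S\lesssim T^{-1/6}$, and (9) gives $Q\lesssim T^{-1/12}$. By (6), $[e]\lesssim T^{-1/4}=\delta$. Moreover,

$$
\|\pi(a_t;g_t)\|\le\|a_t-c_tg_t\|=\|p_t+c_te_t\|\le q_t\big(1+\|e_t\|/\delta\big).
$$

By Cauchy–Schwarz, the average of $\mathbb E\|d(\theta_t)\|$ is at most $S+\lambda Q(1+[e]/\delta)\lesssim T^{-1/12}$. ∎

## B. Lower bounds

Bloop depends on $\lambda$ and $h$ only through $\lambda h$, so we take $\lambda=1$ for Theorem 2. Hidden constants are now absolute. We fix a smooth function $\varphi$ that equals $-x$ for $x\le1$ and is constant for $x\ge2$. Gradients are exact unless stated otherwise. The absolute constant $\tau_0\in(0,1)$ is chosen in Section B.3.

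### B.1 The cost of noise

**Lemma 1.** *For $k\in\{1,2\}$ there is a PL instance, independent of $T$, such that $(S+\kappa)^2\gtrsim\rho^{k/(k+1)}$ whenever $T\ge4/\rho$. For $k=2$ it lies in $\mathcal C_3$. For $k=1$ it lies in $\mathcal C_1$ and $h$ is bounded.*

*Proof.* Take $f(x,y)=x^2/2$ and $\theta_0=m_0=0$. Sample the components $x^2/2\pm y$ uniformly, so that $\hat g_t=(x_t,\varepsilon_t)$ with independent signs $\varepsilon_t$. Write $m_t=(\bar x_t,z_t)$. Let $\omega_t=|z_t|/\|m_t\|$, with $\omega_t=1$ if $m_t=0$. We choose $h$ so that

$$
x_{t+1}=(1-\eta)x_t+\eta\,\omega_t^k. \tag{12}
$$

This recursion keeps $x_t$ in $[0,1]$.

**The case $k=2$.** Take $h(x,y)=\varphi(x)$. The first coordinate of $\pi((-1,0);m_t)$ is $-\omega_t^2$, which gives (12).

**The case $k=1$.** Add a third coordinate, on which $f$ and its components do not depend. Let $n_t=\sum_{0\le i<t}2^{-i-2}\mathbf 1_{\{\varepsilon_i=1\}}$, with $n_{-1}=0$. For each history of signs, prescribe

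$$
a_t=\Big(-\omega_t,\ \operatorname{sign}(z_t)\frac{\bar x_t}{\|m_t\|},\ -1-n_t+n_{t-1}\Big),
$$

where the middle entry is $0$ if $m_t=0$. This vector is bounded and orthogonal to $m_t$, so (12) holds.

It remains to realize these vectors as gradients. The third coordinate of $\theta_{t+1}$ is $\eta(t+1+n_t)$, which determines $t$ and $\varepsilon_0,\dots,\varepsilon_{t-1}$. The second coordinate then determines $\varepsilon_t$. Distinct histories therefore reach distinct points, and a bounded set contains finitely many of these points.

Around each reachable point $v$, with prescribed gradient $a_v$, choose a ball of radius $R_v\le1$ so that the balls are disjoint. Let $\chi$ be a smooth bump supported in the unit ball and equal to $1$ near $0$. The function

$$
h(\theta)=\sum_v\langle a_v,\theta-v\rangle\,\chi\big((\theta-v)/R_v\big)
$$

is $C^\infty$ and has the prescribed gradients. Both $h$ and $\nabla h$ are bounded by absolute constants.

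**The estimate.** Summing (12) gives

$$
\frac1T\sum_{t<T}\mathbb E\omega_t^k\le S+\kappa .
$$

The variable $z_t$ is a weighted sum of independent signs, so $\mathbb Ez_t^4\le3(\mathbb Ez_t^2)^2$. For $t\ge1/\rho$,

$$
\mathbb Ez_t^2=\rho\,\frac{1-(1-\rho)^{2t}}{2-\rho}\ge\frac\rho4 .
$$

The Paley–Zygmund inequality then gives $\mathbb P(|z_t|\ge\sqrt\rho/4)\ge3/16$.

Now draw $t$ uniformly from $\{0,\dots,T-1\}$. Since $T\ge4/\rho$, the event $|z_t|\ge\sqrt\rho/4$ has probability at least $3/32$. Since $[\bar x]\le[x]=S$, the event $|\bar x_t|>4S$ has probability at most $2/32$. Hence

$$
S+\kappa\ge\frac1{32}\Big(\frac{\sqrt\rho}{\sqrt\rho+16S}\Big)^k .
$$

If $S\le\sqrt\rho$, this gives $S+\kappa\gtrsim1$. Otherwise it gives $(S+\kappa)^{k+1}\gtrsim\rho^{k/2}$. Either bound implies the claim. ∎

### B.2 The cost of a long lag

**Lemma 2.** *If $\tau\ge\tau_0$, there is a PL instance in $\mathcal C_3$ with $\|g_t\|=1$ for all $t$.*

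*Proof.* Identify $\mathbb R^2$ with $\mathbb C$ and take $f(\theta)=|\theta|^2/2$. By the intermediate value theorem, some $u\in(0,\min\{\eta,\rho\})$ satisfies $(\eta-u)(\rho-u)=u(2-u)$. Set

$$
\omega=1-u+i\sqrt{u(2-u)},\qquad\alpha=\omega-1+\eta,\qquad\beta=\omega-1+\rho .
$$

Then $|\omega|=1$, $\operatorname{Re}(\alpha\beta)=0$ and $|\beta|\ge\rho$. The number $b=(\alpha+\bar\beta)/\eta$ is real and lies in $(0,1+1/\tau_0]$.

Let $h$ be $b$ times a fixed smooth, compactly supported function that equals $-|\theta|^2/2$ for $|\theta|\le2$. Start from $\theta_0=1$ and $m_0=\rho/\beta$.

Suppose that $|\theta_t|=1$ and $m_t=\rho\theta_t/\beta$. Then $a_t=-(\alpha\theta_t+\bar\beta\theta_t)/\eta$. The vector $\bar\beta\theta_t$ is parallel to $m_t$, and $\alpha\theta_t$ is orthogonal to it. Hence $\pi(a_t;m_t)=-\alpha\theta_t/\eta$, and (2) gives $\theta_{t+1}=\omega\theta_t$ and $m_{t+1}=\rho\omega\theta_t/\beta$. The claim follows by induction. ∎

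### B.3 The cost of a short lag

**Lemma 3.** *If $\tau<\tau_0$, there is a PL instance in $\mathcal C_2$ with $\|g_t\|\gtrsim\sqrt\tau$ for all $t$. There is also a PL instance in $\mathcal C_3$ with $\|g_t\|\gtrsim\tau$ for all $t$.*

We prescribe a trajectory in which short pulses raise the main loss and periods of rest lower it again. Two tools then turn the trajectory into a loss function.

The first is the Whitney–Glaeser extension theorem (Glaeser, 1958; see also Azagra et al., 2017). Suppose that $F:X\to\mathbb R$ and $G:X\to\mathbb R^2$, with $X\subset\mathbb R^2$, satisfy

$$
\|G(x)-G(x')\|\le M\|x-x'\|,\qquad|F(x')-F(x)-\langle G(x),x'-x\rangle|\le M\|x-x'\|^2
$$

for all $x,x'\in X$. Then $F$ extends to an $O(M)$-smooth function on $\mathbb R^2$ with $\nabla F=G$ on $X$.

The second tool enforces the PL inequality by adding one dimension.

**Lemma 4.** *Let $K\ge1$ and $\ell>0$, and let $F:\mathbb R^2\to\mathbb R$ be $K$-smooth. Suppose that $|F|\le K\ell^2$ and $\ell/K\le\|\nabla F\|\le K\ell$ on a set $X$. Then there is a $K'$-smooth, $(1/K')$-PL function $f$ on $\mathbb R^3$, with minimum $0$, such that $\nabla f(x,0)=(\nabla F(x),0)$ for $x\in X$. The constant $K'$ depends only on $K$.*

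*Proof.* Constants in this proof may depend on $K$. The scaling $F\mapsto\ell^{-2}F(\ell\,\cdot)$ preserves smoothness and PL constants, so we take $\ell=1$.

For $s>0$, mollify the indicator of the $2s$-neighborhood of $X$. This gives a cutoff $\chi_s$ with values in $[0,1]$, equal to $1$ within distance $s$ of $X$ and to $0$ beyond distance $3s$. Its derivatives are bounded in terms of $s$ only.

Replace $F$ by $\chi_1F$. Now $F$, $\nabla F$ and the Lipschitz constant of $\nabla F$ are globally bounded. Let $\psi=\chi_{1/(6K^2)}$. Then $\|\nabla F\|\ge1/(2K)$ wherever $\psi>0$.

Choose a smooth, compactly supported $\beta$ with $\beta=1$ on $[-1,1]$ and $|\beta'|\sup|F|\le1/2$. Let $\zeta(u)=u(1-u^2)_+^3$, which satisfies $\zeta'(0)=1$ and $\zeta'(u)\le1-u^2$ on $[-1,1]$. Define

$$
\Phi(x,u)=u+\beta(u)F(x)-\psi(x)\zeta(u).
$$

Its gradient is bounded and Lipschitz. On $X\times\{0\}$, we have $\Phi=F$ and $\nabla\Phi=(\nabla F,0)$. The gradient is also bounded away from zero. Indeed, for a small constant $u_0>0$:

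- if $|u|\ge1$, then $\partial_u\Phi\ge1/2$;
- if $u_0\le|u|\le1$, then $\partial_u\Phi\ge u_0^2$;
- if $|u|\le u_0$ and $\psi(x)=0$, then $\partial_u\Phi=1$;
- if $|u|\le u_0$ and $\psi(x)>0$, then $\|\nabla_x\Phi\|\ge1/(2K)-u_0\sup\|\nabla\psi\|\ge1/(4K)$.

Let $f=\Gamma\circ\Phi$, where $\Gamma(-\infty)=0$ and

$$
\Gamma'(s)=\min\{1,(s+K+1)_+\}+(s-K)_+ .
$$

The minimum of $f$ is $0$. Since $\Gamma'=1$ on $[-K,K]$, the gradients on $X\times\{0\}$ are as required. Direct integration gives $\Gamma\le(2K+1)(\Gamma')^2$, so $f$ is PL.

Finally, $\Gamma'$ is Lipschitz. The function $\Phi$ is bounded on a slab $\{|u|\le R\}$ that contains the support of $\beta$, and it equals $u$ outside this slab. Hence $\nabla f=\Gamma'(\Phi)\nabla\Phi$ is globally Lipschitz. ∎

*Proof of Lemma 3.* We use a scale $\ell$ and integers $N\geq1$, $J\ge0$ such that

$$
N\ge4/\rho,\qquad\tau\le\ell\le\eta N,\qquad2^{28}(2J+28)\rho N\ell\le1. \tag{13}
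$$

For a small enough absolute $\tau_0$, both of the following choices satisfy (13):

$$
\begin{aligned}
&\text{(I)}&&\ell=2^{-36}\sqrt\tau,&&N=\lceil4/(\rho\sqrt\tau)\rceil,&&J=0;\\
&\text{(II)}&&\ell=\tau,&&N=\lceil4/\rho\rceil,&&J=\lceil\log_2(1/\tau)\rceil .
\end{aligned}
$$

To check the last condition, use $\rho N\le5/\sqrt\tau$ in (I) and $\rho N\le5$ in (II).

**The trajectory.** The auxiliary gradient will be the constant $a=(-1,0)$. We prescribe the EMA as $m_t=r_t(1,y_t)$ and define

$$
g_t=m_t+\frac{m_{t+1}-m_t}\rho,\qquad p_t=\pi(a;m_t)=\frac{y_t}{1+y_t^2}(-y_t,1),
$$

$$
x_{t+1}=x_t-\eta(g_t+p_t),\qquad F_{t+1}=F_t+\langle g_t,x_{t+1}-x_t\rangle,
$$

with $x_0=0\in\mathbb R^2$ and $F_0=0$. These sequences obey (2). Since $p_t\perp m_t$,

$$
F_{t+1}-F_t=-\eta\|g_t\|^2+\tau\,r_{t+1}\frac{y_t(y_t-y_{t+1})}{1+y_t^2}. \tag{14}
$$

We can therefore raise $F$ by increasing $y$ while $r$ is small and decreasing it while $r$ is large.

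A *block* lasts $N$ steps and doubles or halves one of $r,y$, keeping the other fixed. At time $s\in[0,N]$ within the block, the moving variable has been multiplied by $2^{\pm\sigma(s/N)}$, where $\sigma(u)=3u^2-2u^3$.

The *rest state* is $(r,y)=(\ell,2^{-J-2})$. A *pulse* leaves this state and returns to it through $2J+28$ blocks:

1. Double $y$ a total of $J+1$ times, reaching $1/2$.
2. Double $r$ thirteen times.
3. Halve $y$ once.
4. Halve $r$ thirteen times.
5. Halve $y$ another $J$ times.

Whenever no pulse is in progress, we rest for one step if $F_t\ge0$, and start a pulse if $F_t<0$. This rule is well defined because $F_t$ depends only on $m_0,\dots,m_t$. The first step is a rest, so $m_0=g_0$.

**Control of the gradients.** In one step, each coordinate of $m_t$ changes by a relative amount of at most $2^{3/(2N)}-1\le2/N\le\rho/2$. Each coordinate of $g_t$ thus lies between $1/2$ and $3/2$ times that of $m_t$. In particular, both coordinates are positive and

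$$
\ell/2\le\|g_t\|\le2^{14}\ell. \tag{15}
$$

The blocks define a $C^1$, piecewise smooth curve $m(s)$. Because $r$ moves only when $y\ge1/4$, we have $\|m'\|\lesssim\ell y/N$ and $\|m''\|\lesssim\ell y/N^2$. Also $y(s)\le2y_t$ on $[t,t+2]$. By (13),

$$
\|g_{t+1}-g_t\|\lesssim\frac{\ell y_t}N+\frac{\ell y_t}{\rho N^2}\lesssim\eta y_t. \tag{16}
$$

**Control of the values.** A rest step lowers $F$ by between $\eta\ell^2$ and $2\eta\ell^2$, and $2\eta\ell^2\le\tau\ell$. Over a pulse, the first term of (14) contributes at least $-\tau\ell$, by (13) and (15). The second term contributes:

- at least $-\tau\ell/4$ in phase 1;
- at least $2^{13}\tau\ell/20$ in phase 3, since $y/(1+y^2)\ge1/5$ on $[1/4,1/2]$;
- a nonnegative amount in the other phases.

By induction, every pulse starts with $F\in[-\tau\ell,0)$ and ends with

$$
F\ge400\,\tau\ell. \tag{17}
$$

The total variation of $y$ over a pulse is at most $1$. So (14) also gives $|F_t|\lesssim\tau\ell\le\ell^2$ for all $t$.

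**Construction of the main loss.** The coordinates of $g_t$ are positive and $y_t\le1/2$. Hence

$$
\langle g_t+p_t,(1,1)\rangle\ge\|g_t\|+\frac{y_t(1-y_t)}{1+y_t^2}\ge\frac25\big(\|g_t\|+y_t\big).
$$

For $s<t$, it follows that

$$
0<\Sigma:=\sum_{j=s}^{t-1}\eta\big(\|g_j\|+y_j\big)\le4\|x_t-x_s\| .
$$

In particular, the points $x_t$ are distinct. By (16), $\|g_i-g_j\|\lesssim\Sigma$ for all $i,j\in[s,t]$. Since $\|p_j\|\le y_j$, for $i\in\{s,t\}$ we also have

$$
|F_t-F_s-\langle g_i,x_t-x_s\rangle|=\Big|\sum_{j=s}^{t-1}\langle g_j-g_i,x_{j+1}-x_j\rangle\Big|\lesssim\Sigma^2 .
$$

The extension theorem therefore gives an $O(1)$-smooth $F$ with $F(x_t)=F_t$ and $\nabla F(x_t)=g_t$. Lemma 4 turns it into a smooth PL function $f$ on $\mathbb R^3$, with absolute constants.

Suppose that $\nabla h=(-1,0,0)$ at all the points $(x_t,0)$. Then Bloop, started from $(x_0,0)$ with EMA $(m_0,0)$, visits exactly these points.

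**Construction of the auxiliary loss.** Write $x^{(1)}$ for the first coordinate. For choice (I), take $h=-x^{(1)}$. This instance lies in $\mathcal C_2$, and (15) proves the first claim.

For choice (II), we show that $x^{(1)}_t\le1$ for all $t$. Its increments are at most $\eta(y_t^2-g_t^{(1)})$. Summing the geometric series over the blocks that move $y$, its rise during a pulse is at most

$$
\eta N\Big(\frac{26}4+\frac23\Big)\le40\tau .
$$

By (17), the rest that follows lasts at least $200\tau/(\eta\ell)$ steps. During this rest $y^2\le\tau^2\le\ell/2$, so each step lowers $x^{(1)}$ by at least $\eta\ell/2$. The total decrease is at least $100\tau$. Hence $x_t^{(1)}\le40\tau\le1$ for all $t$.

We may thus take $h=\varphi(x^{(1)})$, which is smooth and bounded below. This instance lies in $\mathcal C_3$, and (15) proves the second claim. ∎

### B.4 Proof of Theorem 2

One more instance accounts for the term $\kappa$. Let $b=\min\{1,\kappa/2\}$, and take $f(x)=bx^2/2$, $h=0$, $x_0=b^{-1/2}$ and $m_0=g_0$. For $t<T$ we have $(1-\eta b)^t\ge1/2$, so $S^2\ge b/4$.

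In all our instances, the constants in the relevant assumptions and the norms $\|d_t\|$ are bounded by an absolute constant. For Lemma 3, the bound on $f(\theta_0)$ follows from PL and (15). We choose $K_0$ to exceed all these bounds.

**Nonconvex result.** Let $M$ be the largest value of $S^2$ among those of our instances that lie in $\mathcal C_j$. Recall that $\mathcal C_3\subset\mathcal C_2\subset\mathcal C_1$.

If $\kappa>1/4$, the instance above gives $M\gtrsim1$. If $\tau\ge\tau_0$, Lemma 2 does. Otherwise $M\gtrsim\kappa$ and $T\ge4/\eta\ge4/\rho$. Lemma 1 then gives $M\gtrsim M+\kappa^2\gtrsim\rho^{k/(k+1)}$, with $k=1$ for $j=1$ and $k=2$ for $j\ge2$. Lemma 3 gives $M\gtrsim\tau$ for $j\le2$ and $M\gtrsim\tau^2$ for $j=3$. Together these bounds prove (a).

**PL result.** The instances of Lemmas 1–3 are PL and do not depend on $T$. Letting $T\to\infty$ and using $f\ge\|\nabla f\|^2/(2L)$ proves (b). ∎

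### B.5 Proof of Proposition 2(a)

Take $f(x,y)=x^2/2$ with the noise of Lemma 1, and $h(x,y)=\sqrt{1+y^2}$. Start from $\theta_0=(0,1)$ and $m_0=(0,z_0)$. Choose $z_0\in(0,1)$ so that the recursion $z_{t+1}=(1-\rho)z_t+\rho\varepsilon_t$ never reaches zero, whatever the signs. This excludes only countably many values.

By induction, $x_t=0$ and $m_t=(0,z_t)\ne0$. The auxiliary gradient is parallel to $m_t$, so the projection removes it entirely, for any $\lambda$. Thus $y_t$ is a symmetric random walk started at $1$, and $\mathbb P(y_t\ge1)\ge1/2$.

The range of $\nabla^2f$ is the $x$-axis. On the event $y_t\ge1$, the distance from $a_t$ to this range is $y_t/\sqrt{1+y_t^2}\ge1/\sqrt2$. ∎
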